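# Realisability of Multiparameter Persistence Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vipond's multiparameter persistence landscapes turn a persistence module into functions which can be averaged and compared. We ask which functions arise. A landscape is 1-Lipschitz and restricts to a single parameter landscape on each diagonal line. We show that in two parameters these conditions are sufficient, and that the module may be taken interval decomposable. Adding either a third parameter or a second weighting vector makes the problem universal. Every system of integer polynomial equations is then encoded by functions with three non-zero levels. If the system has a solution in a field, these are the landscapes of a module over that field. If not, they lie at distance at least 1 from the landscapes of every such module. The proof rests on a universality theorem for planar configurations of flags. As a consequence we determine exactly how the set of landscapes depends on the coefficient field.

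## 1 Introduction

Statistical applications of persistent homology usually begin by mapping persistence modules to a vector space. Averaging or optimising in that space produces new vectors, and one would like to know which of them still describe a module.

For the persistence landscape of Bubenik [Bub15] this is understood. The landscapes of finite diagrams are characterised in [AN25, Theorem 3.13], and [ZB25] treats a continuous analogue. The article [Vip20] extends the landscape to modules with $n$ parameters. It attaches one landscape to each weighting vector, and shows that the full collection recovers the rank invariant almost everywhere. Later work has supplied confidence bands [GMW25], and sharper stability and reconstruction results [FMN26]. We know of no description of the image of this construction.

In this article we study the image for every $n$ and every finite set $W$ of weighting vectors. We find a sharp threshold.

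For two parameters and one weight, the evident necessary conditions are sufficient (Theorem 3.1). Hence the set of landscapes is the same over every field, and a landscape can never certify that a module is not interval decomposable. For one weight and any $n$, the conditions remain sufficient provided no diagonal barcode has a repeated bar (Theorem 3.2).

Our main result, Theorem 5.1, covers all the remaining pairs $(n,W)$ with $n\geq2$. Recognising landscapes is then at least as hard as solving polynomial equations over the coefficient field. This holds even if only three levels are non-zero and an error is permitted. In particular there is a finite trifiltered complex whose mod 2 landscape cannot be approximated by the rational landscape of any trifiltration.

The positive results are close to the theory of vineyards [CEM06]. Under finiteness and genericity assumptions, Turner [Tur23] realises a Lipschitz vineyard by a direct sum of vine modules. Approximations of diagonal barcodes by interval decomposable modules are studied in [LCB22], and [AN25] compares the landscape and bottleneck distances of nearby finite diagrams. We combine these ideas and remove the genericity assumption and the restriction to finite barcodes.

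For the main result we store subspace configurations in a module, an idea which goes back to [CZ09]. Equations are encoded by points and lines through the constructions of von Staudt, which underlie Mnëv's universality theorem [Mnë88, LV12] and its recent bounded degree refinement [Spa26]. The difficulty is that a landscape compares only parameter values on a common line of a fixed direction. With two directions in the plane, the comparisons available to our construction form a planar graph, whereas von Staudt's constructions need a common frame to reach every equation.

We therefore prove that planar systems of flags in the projective plane are already universal (Theorem 4.1). Such systems also occur in contact topology [TZ18, CaZ22], and we have not found this statement there or elsewhere. The strategy of removing crossings by a gadget is classical [GJS76]. The new ingredient is a gadget which lets one projective point cross another over every field, without access to a frame.

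### 1.1 Outline of Content

Section 2 recalls the landscapes and states the necessary conditions. Section 3 proves the two sufficiency results. In Section 4 we construct the crossover and prove planar universality, and in Section 5 we transfer this to landscapes. Section 6 collects consequences and examples.

## 2 Multiparameter Persistence Landscapes

Throughout, $\mathbb N=\{1,2,\dots\}$ and $\|\cdot\|$ is the $\infty$-norm on $\mathbb R^n$. We write $x\ll y$ if $x_i<y_i$ for all $i$. A *module* over a field $\mathbb F$ is a functor $M$ from $(\mathbb R^n,\le)$ to $\mathbb F$-vector spaces, and $\beta_M(x,y)$ is the rank, possibly infinite, of $M(x\le y)$. We abbreviate pointwise finite dimensional to p.f.d.

An *interval* is an order-convex subset of $\mathbb R^n$ in which any two points are joined by a zigzag of comparable points. A module is *interval decomposable* if it is a direct sum of indicator modules of intervals.

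A *weighting vector* $w$ has positive entries and $\|w\|=1$. Its *direction* is $v=(1/w_i)_i\geq\mathbf 1$, and its norm is $\|x\|_w=\max_i|w_ix_i|$. Distinct weighting vectors have non-proportional directions.

**Definition 2.1 (Weighted Landscape) [Vip20].** With the convention $\sup\emptyset=0$, put
$$\lambda_w(M)(k,x)=\sup\{t\ge0:\beta_M(x-tv,x+tv)\ge k\},\qquad k\in\mathbb N,\ x\in\mathbb R^n.$$
We call $k$ the *level*. The *uniform landscape* is $\lambda=\lambda_{\mathbf 1}$.

The original definition quantifies over all $h\geq0$ with $\|h\|_w\le t$. The two agree because $tv$ is the largest such $h$.

**Definition 2.2 (Admissible Function).** A function $f:\mathbb N\times\mathbb R^n\to[0,\infty]$ is *$w$-admissible* if:

1. $f(k,x)\le f(k,y)+\|x-y\|_w$ for all $k,x,y$;
2. for every $x$, the function $(k,t)\mapsto f(k,x+tv)$ is the landscape of a p.f.d. single parameter module.

When $w=\mathbf 1$ we simply say *admissible*.

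Single parameter p.f.d. modules decompose into intervals [CB15], so admissibility does not depend on the field. The function $\lambda_w(M)$ is $w$-admissible for every p.f.d. module $M$. Indeed the second condition is immediate, and the first holds because $\|x-y\|_w\le\varepsilon$ means $x-\varepsilon v\le y\le x+\varepsilon v$.

## 3 Realising Admissible Functions

In this section we shall construct modules from admissible functions. Rescaling the coordinates converts any one weight to $\mathbf 1$, so the results apply equally to a single weighted landscape.

### 3.1 Conservation of Bars

Let $\mathbb H=\{(b,d):-\infty\le b<d\le\infty\}$, with the $\infty$-metric in which an infinite coordinate is infinitely far from every other value. Write $B(p,\tau)$ for a closed ball and $|p|=d-b$ for the length of $p=(b,d)$.

Let $f$ be admissible. For $x\in\mathbb R^n$ let $\mu_x$ be the multiset in $\mathbb H$ of bars of positive length belonging to $(k,t)\mapsto f(k,x+t\mathbf 1)$. For real $a\le c$,
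$$N_x(a,c):=\mu_x\{(b,d):b<a,\ c<d\}=\#\left\{k:f\left(k,x+\tfrac{a+c}2\mathbf 1\right)>\tfrac{c-a}2\right\}<\infty .$$
Thus $f$ and the family $(\mu_x)$ determine one another, and $\mu_{x+t\mathbf 1}$ is the translate of $\mu_x$ by $-(t,t)$. The following is a local form of the Box Lemma argument of [CEH07].

**Lemma 3.1 (Conservation).** For each $x\in\mathbb R^n$ and $p\in\mathbb H$ there is $r>0$ such that
$$\mu_y(B(p,\tau))=\mu_x(p)\quad\text{whenever }\|y-x\|\le\tau<r .$$

*Proof.* Let $\varepsilon=\|y-x\|$. For $c-a\geq2\varepsilon$ the Lipschitz condition gives
$$N_x(a-\varepsilon,c+\varepsilon)\le N_y(a,c)\le N_x(a+\varepsilon,c-\varepsilon).\tag{1}$$
These inequalities persist in the limits $a\to-\infty$ and $c\to\infty$, where they count bars with the corresponding infinite endpoint.

Write $p=(b,d)$ and fix a real $t\in(b,d)$. Only finitely many bars of $\mu_x$ contain $t$. Choose $r>0$ with $b+2r<t<d-2r$ such that none of these bars has birth at distance in $(0,2r]$ from $b$, or death at distance in $(0,2r]$ from $d$.

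If $\varepsilon<\tau\le r$, the outer terms of (1) agree at each corner $(a,c)=(b\pm\tau,d\pm\tau)$. Hence $N_y=N_x$ at the corners. Inclusion–exclusion gives
$$\mu_y\big([b-\tau,b+\tau)\times(d-\tau,d+\tau]\big)=\mu_x(p).$$
Here an infinite coordinate contributes a singleton factor, and no difference is taken in that coordinate. A closed ball with radius in $[\varepsilon,r)$ is a decreasing intersection of such boxes. ∎

### 3.2 Two Parameters

Call a family $(\mu_s)_{s\in\mathbb R}$ of multisets in $\mathbb H$, with finite multiplicities, *conservative* if it satisfies the conclusion of Lemma 3.1.

**Definition 3.1 (Vine).** A *vine* is a 1-Lipschitz map $\gamma:J\to\mathbb H$ on a non-empty open interval, such that $|\gamma(s)|\to0$ at each finite endpoint of $J$.

Observe that a vine with $|\gamma(s)|>2\tau$ is defined on $[s-\tau,s+\tau]$. The next lemma is an analogue of the selection theorem for multiple-valued functions on an interval [DS11].

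**Lemma 3.2 (Vine Decomposition).** For every conservative family there is a multiset of vines such that $\mu_s(p)$ is the number of its members with $\gamma(s)=p$.

*Proof.* We first find one vine whose graph lies in $E=\{(s,p):\mu_s(p)>0\}$, assuming $E\neq\emptyset$. Conservation at points of multiplicity zero shows that $E$ is closed in $\mathbb R\times\mathbb H$.

Suppose $(s,p)\in E$ and $2|s'-s|<|p|$. We claim that $(s',p')\in E$ for some $p'\in B(p,|s'-s|)$. This ball is compact, so the parameters between $s$ and $s'$ for which the claim holds form a closed set. By conservation, the member of this set farthest from $s$ must be $s'$.

Now fix $(s_0,p_0)\in E$ and $0<2\tau<|p_0|$. Apply the claim step by step, starting from $s_0$, along ever finer partitions of $[s_0-\tau,s_0+\tau]$, and interpolate linearly. The Arzelà–Ascoli theorem yields a 1-Lipschitz path through $p_0$ with graph in $E$. Extend it to a maximal such path on an open interval. At a finite endpoint it has a limit $(b,d)$ with $b\le d$. If $b<d$ the limit lies in $E$ and the path extends further. So the maximal path is a vine.

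By Zorn's lemma there is a maximal multiset of vines whose counting function $\nu$ satisfies $\nu\le\mu$. We check that $\nu$ is conservative. Given $(s,p)$, take $r$ from the conservation of $\mu$, and let $|s'-s|\le\tau<\min(r/2,|p|/4)$. A vine at $p$ at time $s$ lies in $B(p,\tau)$ at time $s'$. Conversely, a chosen vine in $B(p,\tau)$ at time $s'$ is defined at time $s$, and then lies in $B(p,2\tau)$. No point of that ball other than $p$ belongs to $\mu_s$, so the vine is at $p$.

Hence $\mu-\nu$ is conservative. If it were non-zero it would contain a vine, contradicting maximality. ∎

**Theorem 3.1 (Two Parameter Realisation).** Let $\mathbb F$ be any field. For $f:\mathbb N\times\mathbb R^2\to[0,\infty]$ the following are equivalent:

1. $f$ is admissible;
2. $f=\lambda(M)$ for a p.f.d. module over $\mathbb F$;
3. $f=\lambda(M)$ for an interval decomposable p.f.d. module over $\mathbb F$.

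*Proof.* It remains to prove that the first statement implies the third. Decompose the conservative family $s\mapsto\mu_{(s,-s)}$ into vines. To a vine $\gamma=(b,d):J\to\mathbb H$ associate
$$I_\gamma=\{(t+s,t-s):s\in J,\ b(s)<t<d(s)\}.$$
In these coordinates the partial order reads $t'-t\ge|s'-s|$. Extend $b$ and $d$ beyond each finite endpoint of $J$ by their common limit. The extensions are 1-Lipschitz, so $\{t>b(s)\}$ is an upset and $\{t<d(s)\}$ is a downset. Their intersection $I_\gamma$ is therefore order-convex. It is also open and connected, and hence is an interval.

Let $M$ be the direct sum of the indicator modules of the $I_\gamma$. Its barcode on the diagonal line through $(s,-s)$ is $\mu_{(s,-s)}$. Thus $M$ is p.f.d. and $\lambda(M)=f$. ∎

### 3.3 Barcodes Without Repetition

With more parameters, bars can be permuted around loops [Hic22]. This monodromy does not itself obstruct realisation.

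**Theorem 3.2 (Realisation Without Repeated Bars).** Let $f$ be admissible on $\mathbb R^n$, with $\mu_x(p)\le1$ for all $x,p$. Then over every field $f$ is the landscape of a p.f.d. module.

*Proof.* By Lemma 3.1 the set $E=\{(x,p):\mu_x(p)=1\}$ is closed in $\mathbb R^n\times\mathbb H$, and near each of its points it is the graph of a function $\gamma$ on a ball. Applying the lemma at every point of this graph shows that $\gamma$ is 1-Lipschitz. Moreover $\gamma(y+t\mathbf 1)=\gamma(y)-(t,t)$ for small $t$. For small $u\ge0$ and $t=\|u\|/2$ we have $\|u-t\mathbf 1\|\le t$, and so
$$\gamma(y+u)\le\gamma(y+t\mathbf 1)+(t,t)=\gamma(y).$$
Thus $b$ and $d$ are non-increasing along any lift to $E$ of an increasing piecewise linear path.

Let $E^+\subset E$ be the open subset where $b<0<d$, and let $M_x$ have as basis the finite fibre of $E^+$ over $x$. Take a basis element $e$ and an increasing piecewise linear path $\alpha$ from $x$ to $z$. There is at most one lift of $\alpha$ to $E^+$ starting at $e$. Let $\alpha_*e$ be its endpoint, or $0$ if there is no lift. This rule respects concatenation.

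To see that it depends only on $x$ and $z$, let $\alpha_\theta$ be the linear homotopy between two such paths. Fix $e=(x,(b,d))$ and $e'=(z,(b',d'))$ in $E^+$. The set of $\theta$ with $(\alpha_\theta)_*e=e'$ is open, since $E^+\to\mathbb R^n$ is a local homeomorphism. The corresponding lifts are uniformly Lipschitz. They lie over the box $[x,z]$, with births in $[b',b]$ and deaths in $[d',d]$, and hence in a compact subset of $E^+$. By Arzelà–Ascoli the set of such $\theta$ is also closed, so it is empty or all of $[0,1]$.

We have therefore defined a module. Lifts of diagonal lines have the form $t\mapsto(x+t\mathbf 1,(b-t,d-t))$, so its diagonal barcodes are the $\mu_x$. ∎

## 4 Planar Systems of Flags

This section concerns projective geometry only. We shall show that polynomial equations can be expressed by conditions on flags along the edges of a planar graph.

### 4.1 Flag Systems and Wiring Diagrams

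**Definition 4.1 (Flag System).** A *flag system* of dimension $m$ is a finite loopless graph with the following data. Each vertex $u$ has a non-empty *type* $J_u\subset\{1,\dots,m-1\}$. Each edge $uu'$ has integers $\delta_{uu'}(j,l)$, for $j\in J_u$ and $l\in J_{u'}$.

A *solution* over $\mathbb F$ assigns to each vertex nested subspaces $F_u^j\subset\mathbb F^m$, with $\dim F_u^j=j$ for $j\in J_u$, such that on every edge
$$\dim(F_u^j\cap F_{u'}^l)=\delta_{uu'}(j,l).$$
We require that the conditions on any single edge can be satisfied over every field. The system is *planar* if its graph is.

We may subdivide an edge $uu'$ without affecting solvability. The new vertex is required to carry the same flag as $u$, and it inherits the conditions with $u'$.

In dimension 3 it is convenient to draw planar systems as follows.

**Definition 4.2 (Wiring Diagram).** A *wiring diagram* has finitely many variables, each ranging over either the points or the lines of $\mathbb P^2(\mathbb F)$. Each variable is drawn as a tree in the plane, called its *wire*. Wires meet only in transverse crossings of a point $p$ with a line $L$, and such a crossing imposes $p\in L$. Further conditions $\in$, $\notin$ and $\neq$ are drawn as disjoint arcs, each joining two wires and meeting nothing else.

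A wiring diagram is equivalent to a planar flag system. Place a vertex of type $\{1,2\}$ at each crossing. Place vertices of type $\{1\}$ or $\{2\}$ at the branch points of wires, at the ends of arcs, and on the four sides of each crossing. An edge along a wire requires that wire's point or line to be unchanged. Each resulting condition is a prescription of intersection dimensions.

### 4.2 A Crossover

**Lemma 4.1 (Crossover).** There is a wiring diagram in a disc, with point wires $a,b,a',b'$ reaching the boundary in this cyclic order, such that over every field an assignment of these four points extends to a solution if and only if $a=a'$ and $b=b'$.

*Proof.* We pass four strands through a chain of projections. For $1\le j\le4$, strand $j$ is a sequence of alternating points and lines
$$p_{0j},\ L_{1j},\ p_{1j},\ \dots,\ L_{4j},\ p_{4j},$$
in which consecutive terms are incident. There are also lines $X_0,\dots,X_4$ and points $z_1,\dots,z_4$, with $p_{ij}\in X_i$ and $z_i\in L_{ij}$. The following names denote the same variable:
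$$a=p_{02}=p_{41},\quad a'=p_{04}=p_{43},\quad b=p_{03},\quad b'=p_{42},\quad z_3=p_{01}=p_{44}.$$
We add a point $y$ and lines $B,B'$ with
$$z_2,y\in B,\quad z_2,y\in B',\quad z_2\in L_{11},\quad a\in B,\quad y\in L_{13},\quad a'\in B'.$$
Figure 1 displays all these incidences.

```
                                    b
    +---------------------+         |         +-----------+
    |  +--------+         |         |         |           |
    |  |    X0--x---------x---------x---------x--         |
    |  |        o         |         o         |           |
    |  |  +-z2--x---o--B--x---o--y--x---o--B'-x-----+     |
    |  |  |     |         o         |         o     |     |
    |  |  | z1--x---------x---------x---------x--   |     |
    |  |  |     o         o         o         o     |     |
    |  |  | X1--x---------x---------x---------x--   |     |
    |  |  |     o         o         o         o     |     |
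    |  |  +-z2--x---------x---------x---------x--o--+     |
a --+  |        o         o         o         o           +-- a'
    |  |    X2--x---------x---------x---------x--         |
    |  |        o         o         o         o           |
    |  +----z3--x---------x---------x---------x-----+     |
    |           o         o         o         o     |     |
    |       X3--x---------x---------x---------x--   |     |
    |           o         o         o         o     |     |
    |       z4--x---------x---------x---------x--   |     |
    |           o         o         o         o     |     |
    |       X4--x---------x---------x---------x--   |     |
    |           |         |         |         +-----+     |
    +-----------+         |         +---------------------+
                          b'
```

*Figure 1. The four central columns are strands 1 to 4, read downwards. An `x` is a crossing of a point wire with a line wire. An `o` is an incidence arc at which one wire ends and another begins. A `+` is a corner or branch point of a wire.*

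Finally we impose
$$z_i\notin X_i\ \ (1\le i\le4),\qquad z_{i+1}\notin X_i\ \ (1\le i\le3),\tag{2}$$
$$B\ne X_0,\qquad z_1\ne z_2,\qquad L_{13}\ne X_0,\qquad z_1\ne a'.\tag{3}$$
The arcs for (2) join consecutive rows of the figure. The first two arcs for (3) lie between strands 1 and 2, respectively above and below the row containing $B$. The last two lie between strands 3 and 4, respectively above and below that row. All these arcs lie in different faces, so we have a wiring diagram.

*Necessity.* By (2), each step along a strand from $L_{1j}$ to $p_{4j}$ is a bijection between a pencil of lines and the points of a line, and this bijection is the same for all $j$. Hence
$$L_{1j}=L_{1l}\iff p_{4j}=p_{4l}.\tag{4}$$

If $B=B'$, then $a$ and $a'$ both lie on the distinct lines $B$ and $X_0$, so $a=a'$. If $B\ne B'$, then $y=z_2$. The lines $L_{11}$ and $L_{13}$ then share the distinct points $z_1,z_2$, so they coincide, and (4) again gives $a=a'$.

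In either case $p_{41}=p_{43}$, so $L_{11}=L_{13}$ by (4). This line differs from $X_0$, and therefore $p_{01}=p_{03}$, that is $z_3=b$. The lines $L_{12}$ and $L_{14}$ share the distinct points $z_1$ and $a=a'$. By (4) we obtain $p_{42}=p_{44}$, that is $b'=z_3$. Thus $b=b'$.

*Sufficiency.* Let strands 3 and 4 repeat strands 1 and 2, and put $y=z_2$ and $B'=B$. We write points in round brackets and lines in square brackets.

If $a\ne b$, choose coordinates with $a=(1,0,0)$ and $b=(0,1,0)$. Take $B=[0,1,0]$ and the following values.

| $i$ | $z_i$ | $L_{i1}$ | $L_{i2}$ | $X_i$ | $p_{i1}$ | $p_{i2}$ |
|---|---|---|---|---|---|---|
| 0 | | | | [0,0,1] | (0,1,0) | (1,0,0) |
| 1 | (0,1,0) | [1,0,0] | [0,0,1] | [1,1,1] | (0,1,−1) | (1,−1,0) |
| 2 | (0,0,1) | [1,0,0] | [1,1,0] | [0,1,1] | (0,1,−1) | (1,−1,1) |
| 3 | (0,1,0) | [1,0,0] | [1,0,−1] | [1,1,1] | (0,1,−1) | (1,−2,1) |
| 4 | (1,−1,1) | [0,1,1] | [1,0,−1] | [0,0,1] | (1,0,0) | (0,1,0) |

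If $a=b$, choose coordinates with $a=(0,1,0)$. Let $B$ and every $L_{ij}$ be $[1,0,0]$. Take $X_0=X_4=[0,0,1]$ and $X_1=X_2=X_3=[1,1,1]$, with $p_{ij}=X_i\cap B$. Take $z_1=z_4=(0,0,1)$ and $z_2=z_3=a$.

In both cases every required incidence has pairing $0$ over $\mathbb Z$, and every pair in (2) has pairing $1$. The pairs in (3) are distinct coordinate vectors. So these are solutions over every field. ∎

### 4.3 Planar Universality

**Theorem 4.1 (Planar Flag Universality).** From a finite system $\Phi$ of polynomial equations with integer coefficients, one can construct in polynomial time a planar flag system of dimension 3 which is solvable over exactly the same fields as $\Phi$.

*Proof.* We first recall von Staudt's encoding. By introducing new unknowns we may assume that every equation has the form $z=sx+t$, where each letter is an unknown, $0$ or $1$.

Take four point variables and, for each pair of them, a line containing that pair and missing the other two. No three of the points are then collinear. After a projective transformation they are the affine points $(0,0)$ and $(1,1)$ and the points at infinity of the two axes.

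Represent an unknown $x$ by a point $(x,x)$ on the diagonal and off the line at infinity. From $(x,x)$ and $(z,z)$ we obtain $(x,z)$ by intersecting a vertical and a horizontal line. The equation $z=sx+t$ says that $(x,z)$ lies on the line joining $(0,t)$ to the point at infinity of the line through $(0,0)$ and $(1,s)$. Each auxiliary object is the join of two points, or the meet of two lines, which are distinct for all values of the unknowns. It is therefore determined by two incidences. Thus over every field $\Phi$ is equivalent to a list of conditions $p\in L$ and $p\notin L$.

Draw the variables as dots and the conditions as arcs in general position, with at most quadratically many crossings. Regard each arc, except for a short piece next to $L$, as part of the wire of $p$. Every crossing is now between point wires, and we replace it by the diagram of Lemma 4.1. ∎

## 5 Universality of Landscapes

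In this section we shall write a planar flag system into a collection of landscapes. Half of the flags will record the order in which a vector space is born, and the other half the order in which it dies.

Fix a finite non-empty set $W$ of weighting vectors. A *$W$-line* is a line parallel to one of their directions.

**Theorem 5.1 (Landscape Universality).** Suppose that $n\ge3$, or that $n=2$ and $|W|\ge2$. Let $\Phi$ be a finite system of polynomial equations with integer coefficients. There are $w$-admissible functions $f_w$, for $w\in W$, which are piecewise linear, compactly supported and zero for $k>3$, such that for every field $\mathbb F$:

1. If $\Phi$ has a solution in $\mathbb F$, then some finitely presented module $M$ over $\mathbb F$ has $\lambda_w(M)=f_w$ for all $w\in W$.
2. Otherwise every module $M$ over $\mathbb F$ has $\max_{w\in W}\|\lambda_w(M)-f_w\|_\infty\ge1$.

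For fixed $n$ and fixed rational $W$, the functions can be computed from $\Phi$ in polynomial time. If $|W|=1$, they are bounded by a constant independent of $\Phi$.

No finiteness assumption is made on $M$ in the second statement. We carry out the construction for flag systems of any dimension $m\ge2$. Let $\kappa$ be the largest norm of a direction of $W$, and put
$$h(x)=\frac1n\sum_ix_i,\qquad c=100\kappa^2,\qquad \eta=\frac1{nm\kappa c},\qquad R=\frac{mc}\eta .$$
Each direction satisfies $\mathbf 1\le v\le\kappa\mathbf 1$, and so $1\le h(v)\le\kappa$.

### 5.1 Layouts

**Definition 5.1 (Layout).** A *layout* of a flag system consists of a bipartition $U_0\sqcup U_1$ of its graph, a number $T\ge4mc$, and a non-empty compact connected set $C_u\subset\{h=T_u\}$ for each vertex, where $T_u=iT$ for $u\in U_i$. We require:

- **(L1)** if $u,u'$ are adjacent, some $W$-line meets both $C_u$ and $C_{u'}$;
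- **(L2)** if $u\ne u'$ are not adjacent, no $W$-line passes within distance $R$ of both $C_u$ and $C_{u'}$.

**Lemma 5.1.** Under the hypotheses of Theorem 5.1, every planar flag system has a subdivision with a layout. The number $T$ and the coordinates of the sets $C_u$ are polynomially bounded in the size of the system. If $|W|=1$ we may take $T=4mc$.

*Proof.* Subdivide to make the graph simple. By [RT86, TT86], a simple planar graph has a *visibility representation* on an integer grid of linear side length, computable in linear time. In it the vertices are disjoint horizontal segments. The edges are vertical segments with disjoint interiors, each joining the segments of its ends and meeting no other vertex.

Double all heights and subdivide every edge at each intermediate integer height. Each vertex now has a row $r_u\in\{0,\dots,N\}$ and a possibly degenerate interval $I_u\subset[0,N]$ with integer endpoints. Intervals in the same row are disjoint. Odd rows contain only subdivision vertices, so two vertices are adjacent exactly when their rows are consecutive and their intervals meet. Let $U_0$ and $U_1$ consist of the even and odd rows.

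The projection $\mathrm{pr}_v(x)=x-h(x)v/h(v)$ onto $\{h=0\}$ is $2\kappa$-Lipschitz. Put $\Lambda=5\kappa R$. It suffices to arrange that the projections of $C_u$ and $C_{u'}$ meet for some direction when $u,u'$ are adjacent, and are at least $\Lambda$ apart for every direction otherwise.

Suppose $n\ge3$. Fix a direction $v_1$, let $e_i$ be the standard basis, and put
$$C_u=\{\Lambda s(e_1-e_n)+\Lambda t(e_2-e_n):s\in I_u,\ r_u\le t\le r_u+1\}+T_u\frac{v_1}{h(v_1)}.$$
Under $\mathrm{pr}_{v_1}$ these sets meet for adjacent vertices, and otherwise are at least $\Lambda$ apart. Using another direction $v$ translates the projections of all odd rows by $T(v_1/h(v_1)-v/h(v))$. A suitable $T=O(N)$ moves them at least $\Lambda$ away from all even rows. If there is no other direction, $T=4mc$ will do.

Suppose $n=2$. Let $e=(1,-1)$, and write $v/h(v)=\mathbf 1+\sigma e$ for each direction. Let $\sigma_-<\sigma_+$ be the extreme values of $\sigma$. Choose $T\geq4mc$ with $T|\sigma-\sigma'|\ge\Lambda(N+1)$ for all distinct values, and put $\Delta=T(\sigma_+-\sigma_-)$. For $r_u\in\{2i,2i+1\}$ define
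$$C_u=(i\Delta+\Lambda I_u)e+T_u(\mathbf 1+\sigma_+e).$$
Projection along $\mathbf 1+\sigma e$ places row $2i$ at offset $i\Delta$ on the line $\mathbb Re$, and row $2i+1$ at offset $i\Delta+T(\sigma_+-\sigma)$. So $\sigma_+$ superimposes row $2i+1$ on row $2i$, and $\sigma_-$ superimposes it on row $2i+2$. In every other case the offsets of two rows differ by at least $\Lambda(N+1)$, as required. ∎

### 5.2 The Functions of a Layout

Fix a flag system with a layout, and define
$$\phi_u(x)=h(x)-T_u-\eta\operatorname{dist}(x,C_u).$$
This function is 2-Lipschitz. It is order preserving, since $\|y-x\|\le n(h(y)-h(x))$ for $x\le y$ and $\eta\le1/n$.

For $i\in\{0,1\}$ we give each $x\in\mathbb Z^n$ a label $g_i(x)$. If $h(x)\ge iT$ the label is $\top$. Otherwise it is $(u,j)$, where $u\in U_i$ and $j$ is the largest element of $J_u$ with $\phi_u(x)\ge(j-m)c$. If there is no such pair the label is $\bot$. A label $(u,j)$ forces
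$$\operatorname{dist}(x,C_u)\le(m-1)c/\eta\le R-2\qquad\text{and}\qquad h(x)>T_u-mc.\tag{5}$$
In particular $u$ is unique, by (L2). For $x\in\mathbb R^n$ put $g_i(x)=g_i(\lfloor x\rfloor)$.

Let $F$ be any assignment of flags of the correct types, not necessarily a solution. Let $G_i(x)$ be $\mathbb F^m$, $F_u^j$ or $0$ according as $g_i(x)$ is $\top$, $(u,j)$ or $\bot$. These subspaces increase with $x$, and $G_1(x)\subset G_0(x)$ by (5).

Let $q$ be the least integer with $q\geq3\kappa T+\|x\|$ for all $x\in\bigcup_uC_u$, and let $Q=[-q,q)^n$. Define
$$M^F_x=G_0(x)/G_1(x)\quad(x\in Q),\qquad M^F_x=0\quad(x\notin Q),$$
with the maps induced by inclusion. This module is an iterated extension of finitely many indicator modules of half-open unit cubes, so it is finitely presented. For $x\le y$ in $Q$,
$$\beta_{M^F}(x,y)=\dim G_0(x)-\dim\big(G_0(x)\cap G_1(y)\big).\tag{6}$$

The right side depends on $F$ only when $g_0(x)=(u,j)$ and $g_1(y)=(u',l)$. If $x$ and $y$ lie on a $W$-line, then (5) and (L2) show that such $u,u'$ are adjacent. For $x\le y$ on a $W$-line we may therefore define $\rho(x,y)$ by (6), using $j-\delta_{uu'}(j,l)$ in this case. We put $\rho(x,y)=0$ unless $x,y\in Q$. Finally set
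$$f_w(k,x)=\sup\{t\ge0:\rho(x-tv,x+tv)\ge k\}.$$
These functions depend on neither a field nor a choice of flags.

**Lemma 5.2.** Each $f_w$ is $w$-admissible, piecewise linear, compactly supported, at most $T$, and zero for $k>m$. If $F$ is a solution, then $\lambda_w(M^F)=f_w$ for all $w\in W$.

*Proof.* The last statement follows from (6).

Fix a line of direction $v$. By (5) and (L2), the labels within distance 1 of this line mention at most two vertices, and if they mention two then these are adjacent. Choose $F$ satisfying that one edge. Then $f_w=\lambda_w(M^F)$ within distance 1 of the line. This proves the second condition of Definition 2.2. It also proves the first locally, and hence globally.

We have $\rho\le m$. Also $\rho(x,y)>0$ requires $x,y\in Q$, $h(x)>-mc$ and $h(y)<T+1$, which gives the claims about support and size. Lastly, $\rho(x-tv,x+tv)$ is constant on the cells cut out of $\mathbb R^n\times[0,\infty)$ by the hyperplanes $x_i\pm tv_i=s$, for integers $|s|\le q$. Hence the continuous function $f_w(k,\cdot)$ is piecewise linear. ∎

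### 5.3 Recovering the Flags

**Lemma 5.3 (Rigidity).** If a module $M$ over $\mathbb F$ satisfies $\|\lambda_w(M)-f_w\|_\infty<1$ for all $w\in W$, then the flag system has a solution over $\mathbb F$.

*Proof.* Write $\beta=\beta_M$.

*Step 1: ranks at regular points.* For $a\le b$ on a $W$-line of direction $v$, the hypothesis at the midpoint of $a$ and $b$ gives
$$\rho(a-v,b+v)\le\beta(a,b),\qquad\beta(a-v,b+v)\le\rho(a,b).$$
Suppose $b-a=tv$ with $t\ge10$, and $\|x-a\|,\|y-b\|\le4$. Since $v\ge\mathbf 1$,
$$\rho(a-5v,b+5v)\le\beta(a-4v,b+4v)\le\beta(x,y)\le\beta(a+4v,b-4v)\le\rho(a+5v,b-5v).$$
Call a point *regular* if its closed $5\kappa$-ball lies in $Q$ and both labels are constant on that ball. When $a$ and $b$ are regular the outer terms agree, and so
$$\beta(x,y)=\rho(a,b).\tag{7}$$

We shall use the connected sets
$$\Omega=\{z:\|z\|<q-c,\ |h(z)-T/2|<1\},$$
$$P_u^j=C_u+\{y:h(y)=(j-m+\tfrac12)c,\ \|y\|\le m\kappa c\},\qquad j\in J_u.$$
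By (5), every point within $10\kappa$ of $\Omega$ is regular, with labels $(g_0,g_1)=(\top,\bot)$.

If $z$ is within $5\kappa$ of $P_u^j$, then $T_u-mc<h(\lfloor z\rfloor)<T_u$ and
$$\left|\phi_u(\lfloor z\rfloor)-(j-m+\tfrac12)c\right|\le1+12\kappa<c/2.$$
So the points of $P_u^j$ are regular. Their labels are $((u,j),\bot)$ if $u\in U_0$, and $(\top,(u,j))$ if $u\in U_1$.

A $W$-line meeting $C_u$ meets all the sets $P_u^j$, in increasing order of $j$. By the choice of $q$, a $W$-line through $a\in P_u^j$ meets $\Omega$ at a point $z$ with $h(z)=T/2$. Here $z=a\pm tv$ with $t\ge mc/\kappa\ge200\kappa$, the sign being positive for $u\in U_0$ and negative for $u\in U_1$.

*Step 2: a common vector space.* Fix a direction $v_1$, and for $z\in\Omega$ let $H_z$ be the image of $M_{z-10v_1}\to M_z$. By (7), $\beta(z-10v_1,z')=m$ whenever $\|z'-z\|\le4$. Hence $\dim H_z=m$, and $H_z\to H_{z'}$ is an isomorphism for nearby $z\le z'$ in $\Omega$. Subdividing segments extends this to all $z\le z'$ in $\Omega$.

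Cover $\Omega$ by open boxes with closure in $\Omega$. On each box identify every $H_z$ with the space at the top corner. On the overlap of two boxes the identifications differ by a constant isomorphism, since both factor through the top corner of the overlap. Thus $H$ is a local system on the convex set $\Omega$, and so it is trivial. We obtain isomorphisms $\theta_z:H_z\to\mathbb F^m$ which commute with the structure maps.

Whenever a suitable $z\in\Omega$ exists, define
$$\iota_x=\theta_z\circ M(x\le z):M_x\to\mathbb F^m\qquad(x\ll z-10v_1),$$
$$\pi_y=M(z\le y)\circ\theta_z^{-1}:\mathbb F^m\to M_y\qquad(z\ll y).$$
In each case the permitted $z$ form an open convex set on which the map is locally constant. So the maps are independent of $z$. It follows that $\operatorname{Im}\iota_x$ increases with $x$ and $\ker\pi_y$ increases with $y$. Moreover $M(x\le y)=\pi_y\iota_x$ whenever one $z$ serves for both.

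*Step 3: the flags.* Let $a\in P_u^j$, and let $z\in\Omega$ be the point with $h(z)=T/2$ on the line through $a$ of direction $v_1$. Let $\|x-a\|\le4$. By (7),
$$\operatorname{rank}\iota_x=\beta(x,z)=j\quad(u\in U_0),\qquad\operatorname{rank}\pi_x=\beta(z-10v_1,x)=m-j\quad(u\in U_1).$$
Thus $\operatorname{Im}\iota_x$, respectively $\ker\pi_x$, has dimension $j$. It is the same subspace for all these $x$, because each of them satisfies $x\le a+4\mathbf 1$. Since $P_u^j$ is connected, the subspace does not depend on $a$. Call it $F_u^j$. Following a $W$-line through $C_u$ shows that the $F_u^j$ are nested.

Finally let $u\in U_0$ and $u'\in U_1$ be adjacent. By (L1), some $W$-line passes through a point $a\in P_u^j$, then through $\Omega$, and then through a point $b\in P_{u'}^l$. Therefore
$$j-\dim(F_u^j\cap F_{u'}^l)=\operatorname{rank}(\pi_b\iota_a)=\beta(a,b)=\rho(a,b)=j-\delta_{uu'}(j,l).$$
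So $F$ is a solution. ∎

*Proof of Theorem 5.1.* Apply Theorem 4.1 and then Lemma 5.1, with $m=3$. Lemma 5.2 gives the first statement and the properties of the $f_w$, including the bound when $|W|=1$. Lemma 5.3 gives the second statement.

For fixed $n$ and rational $W$ the layout may be chosen rational, and $q$ is polynomially bounded. The labels, and the hyperplane arrangement in the proof of Lemma 5.2, can then be computed in polynomial time. ∎

## 6 Consequences and Examples

In this section $n$ and $W$ satisfy the hypotheses of Theorem 5.1. Let $\mathcal L(\mathbb F)$ be the set of tuples $(\lambda_w(M))_{w\in W}$ with $M$ finitely presented over $\mathbb F$.

### 6.1 The Coefficient Field

**Corollary 6.1 (Comparison of Fields).** For fields $\mathbb F$ and $\mathbb K$ the following are equivalent:

1. $\mathcal L(\mathbb F)\subset\mathcal L(\mathbb K)$;
2. $\mathcal L(\mathbb F)$ lies in the uniform closure of $\mathcal L(\mathbb K)$;
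3. every finite system of integer polynomial equations solvable in $\mathbb F$ is solvable in $\mathbb K$.

*Proof.* The first statement implies the second, and the second implies the third by Theorem 5.1.

Assume the third. A finitely presented module is the extension of a representation of a finite grid, and its rank invariant is determined by the ranks on that grid. Commutativity and upper bounds on ranks are integer polynomial equations in the matrix entries. Each lower bound is witnessed by a minor $D$, and is enforced by an equation $tD=1$ in a new unknown. A solution over $\mathbb K$ gives a module with the same rank invariant. ∎

The equations $p=0$ and $px=1$ show that the sets $\mathcal L(\mathbb F)$ for distinct prime fields are pairwise incomparable. Every finitely generated $n$-graded module over $\mathbb F_p[x_1,\dots,x_n]$ is the homology of a finite multifiltered complex [CZ09, Theorem 2]. Applying this to a translate of $M^F$ for the equation $2=0$ gives the complex promised in the introduction.

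**Corollary 6.2 (Detecting Non-Interval Modules).** Over every field there is a finitely presented module whose tuple of landscapes is at distance at least 1 from that of every interval decomposable module.

*Proof.* One of the equations $2=0$ and $2x=1$ is solvable in the given field, and it is unsolvable in some other field. The landscapes of an interval decomposable module occur over every field. Now apply Theorem 5.1. ∎

Thus approximating diagonal barcodes by an interval decomposable module, as in [LCB22], is always possible for p.f.d. modules in two parameters, but needs an assumption on the module in three.

### 6.2 Recognition and Means

**Corollary 6.3 (Hardness of Recognition).** Fix $n$, a rational $W$ and a field $\mathbb F$. Solvability of integer polynomial systems over $\mathbb F$ reduces in polynomial time to distinguishing piecewise linear members of $\mathcal L(\mathbb F)$ from tuples at distance at least 1 from $\mathcal L(\mathbb F)$. This problem is NP-hard over every field and $\exists\mathbb R$-hard over $\mathbb R$. Over $\mathbb Q$ it is at least as hard as Hilbert's tenth problem for $\mathbb Q$.

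*Proof.* The reduction is Theorem 5.1. For NP-hardness, encode a Boolean variable by $x^2=x$ and a clause by the vanishing of a product of factors $x$ and $1-x$. ∎

Mean landscapes are no easier to recognise.

**Corollary 6.4 (Mean Landscapes).** The tuple $(f_w)$ of Theorem 5.1 is the pointwise mean of the landscapes of a random module over $\mathbb F$ if and only if $\Phi$ is solvable in $\mathbb F$.

*Proof.* If $\Phi$ is solvable, take a constant random module. Conversely, suppose $f_w=\mathbb E[\lambda_w(M)]$ for all $w$. Each function $t\mapsto f_w(k,x+tv)$ has compact support and finitely many pieces, on each of which it is zero or has slope $\pm1$.

Where the mean is zero, the non-negative random landscape is almost surely zero. On the other pieces the mean increments are the extreme values allowed by the Lipschitz condition, so the random increments equal them almost surely. Hence $\lambda_w(M)(k,x)=f_w(k,x)$ almost surely at each point. By continuity and separability, almost surely this holds at all points and for all $w$. So $\Phi$ is solvable. ∎

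### 6.3 Examples with Two Levels

Lemmas 5.1 to 5.3 also apply with $m=2$, where a flag is a point of $\mathbb P^1(\mathbb F)$ and an edge prescribes equality or inequality.

**Example 6.1 (No Local Test).** Take a cycle of length greater than $\ell$, with one inequality and all other edges equalities. This system has no solution, but every proper subset of its edges has one, and the same is true after subdivision. Each $W$-line involves at most one edge. So on any $\ell$ chosen $W$-lines, the functions $f_w$ of the corresponding directions agree with the landscapes of a single module. Nevertheless the tuple $(f_w)$ is at distance at least 1 from the landscapes of every module over every field.

For a single weight, two levels are the fewest possible. An admissible function with one non-zero level has no repeated bars, and so it is a landscape by Theorem 3.2.

**Example 6.2 (Colourings).** Prescribe inequality on every edge of a planar graph. As in [TZ18], the solutions are its proper colourings by $\mathbb P^1(\mathbb F)$. Planar 3-colourability is NP-complete [GJS76], so over $\mathbb F_2$ recognition is NP-hard with only two non-zero levels. The statement that all these tuples lie in $\mathcal L(\mathbb F_3)$ is equivalent to the Four Colour Theorem.

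## 7 Conclusion

A single two parameter landscape is constrained only by its Lipschitz constant and its diagonal slices. One further parameter, or one further weight, allows the landscapes to express arbitrary polynomial equations, in a way which survives perturbation. In these cases landscapes can certify that a module is not interval decomposable, and can reveal the characteristic of its field.

Our arguments leave several questions open:

1. Two non-zero levels suffice for dependence on the field, and three suffice for universality. Which systems of equations can be encoded with two?
2. For one weight and $n\ge3$, the gap in Theorem 5.1 is a fixed fraction of the height of the functions. For two weights in the plane our heights grow with $\Phi$. Is this necessary?
3. We have studied whether a fibre of the landscape map is empty. Which singularities and homotopy types occur in the non-empty fibres?

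## References

[AN25] C. Ayhan and T. Needham. Equivalence of landscape and erosion distances for persistence diagrams. arXiv:2506.21488.

[Bub15] P. Bubenik. Statistical topological data analysis using persistence landscapes. *J. Mach. Learn. Res.* 16, 2015.

[CaZ22] R. Casals and E. Zaslow. Legendrian weaves: N-graph calculus, flag moduli and applications. *Geom. Topol.* 26, 2022.

[CB15] W. Crawley-Boevey. Decomposition of pointwise finite-dimensional persistence modules. *J. Algebra Appl.* 14, 2015.

[CEH07] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.* 37, 2007.

[CEM06] D. Cohen-Steiner, H. Edelsbrunner and D. Morozov. Vines and vineyards by updating persistence in linear time. *Proc. Symposium on Computational Geometry*, 2006.

[CZ09] G. Carlsson and A. Zomorodian. The theory of multidimensional persistence. *Discrete Comput. Geom.* 42, 2009.

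[DS11] C. De Lellis and E. Spadaro. Q-valued functions revisited. *Mem. Amer. Math. Soc.* 211, 2011.

[FMN26] P. Fang, W. Mio and T. Needham. Landscape intervals: a geometric framework for multiparameter persistence landscapes. arXiv:2610.42090.

[GJS76] M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[GMW25] I. García-Redondo, A. Monod and Q. Wang. Confidence bands for multiparameter persistence landscapes. arXiv:2504.01113.

[Hic22] A. Hickok. Persistence diagram bundles: a multidimensional generalization of vineyards. arXiv:2210.05124.

[LCB22] D. Loiseaux, M. Carrière and A. Blumberg. Fast, stable and efficient approximation of multi-parameter persistence modules with MMA. arXiv:2206.02026.

[LV12] S. H. Lee and R. Vakil. Mnëv–Sturmfels universality for schemes. arXiv:1202.3934.

[Mnë88] N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.

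[RT86] P. Rosenstiehl and R. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.* 1, 1986.

[Spa26] Sparse point-line incidence systems: realizability, universality, and nilpotence. arXiv:2612.08355.

[TT86] R. Tamassia and I. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* 1, 1986.

[Tur23] K. Turner. Representing vineyard modules. arXiv:2307.06020.

[TZ18] D. Treumann and E. Zaslow. Cubic planar graphs and Legendrian surface theory. *Adv. Theor. Math. Phys.* 22, 2018.

[Vip20] O. Vipond. Multiparameter persistence landscapes. *J. Mach. Learn. Res.* 21, 2020. arXiv:1812.09935.

[ZB25] W. Zhao and P. Bubenik. Continuous persistence landscapes. arXiv:2512.00206.
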